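\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{How Fast Can Surrogate Updates Improve Decisions?\\
A Sharp Exponent for Weakly Aligned Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models are often trained with surrogate gradients that have only a small cosine
$\gamma$ with the gradient of the decision risk. Any positive cosine makes one
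small step useful. We ask how much the best possible training procedure can gain
from $T$ such steps. For smooth convex decision risks and calibrated signals, we
prove that the minimax excess risk decays as
\[
T^{-\left(1+\gamma/\pi+O(\gamma^{6/5})\right)}.
\]
Thus alignment sets the exponent of the learning curve, and the constant $1/\pi$
is exact. The upper bound is attained by an explicit momentum method of
fractional order. The matching lower bound holds for every randomized procedure,
even one that examines arbitrarily many candidates per round and evaluates their
decision risks to any fixed relative precision. It rests on a new multiscale
convex function. No quadratic could serve, since on quadratics the gain over the
exponent $1$ can be doubled. In the language of optimization, the result
determines the first-order term of the optimal exponent under Polyak's relative
gradient error as the error level approaches one.
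\end{abstract}

\section{Introduction}

In imitation learning, policy optimization and language-model post-training, a
model moves along the gradient of one objective and is judged by another.
Shen~\cite{shen} describes this mismatch by the \emph{calibration gap}, the
distance from the decision gradient to the ray spanned by the surrogate
gradient, and bounds the transfer of surrogate progress along a given path. The
gap can be nearly maximal in practice. In the language-model experiment of
\cite{shen}, the two gradients have cosine $0.074$.

A bound along a given path does not compare the endpoints that different
optimizers or selection rules can reach, and \cite{shen} leaves such comparisons
open. We study the best endpoint. If each update is only guaranteed to have
cosine $\gamma$ with the decision gradient, how small can the decision risk be
made in $T$ updates?

For smooth convex risks there are two classical benchmarks. Gradient descent
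gives excess risk $O(T^{-1})$ at every $\gamma>0$, and Nesterov's method gives
the optimal $O(T^{-2})$ when the gradients are exact. We show that under weak
alignment the optimal exponent exceeds $1$ by $\gamma/\pi$, up to a lower-order
term.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A sharp transfer rate.} We give upper and lower bounds on the
minimax exponent that agree to first order in $\gamma$, including the constant
(Theorem~\ref{thm:main}). The same law governs the dependence on the condition
number (Corollary~\ref{cor:strong}).
\item \textbf{An optimizer that attains it.} Momentum with power-law weights
achieves every exponent below $1+\arcsin(\gamma)/\pi$, at every $\gamma>0$
(Theorem~\ref{thm:upper}).
\item \textbf{A limit on all optimizers and selection rules.} Randomization,
large candidate pools and nearly exact decision evaluations cannot improve the
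constant $1/\pi$ (Theorem~\ref{thm:lower}). This is the main technical result.
\item \textbf{A separation from quadratics.} A lower bound based on quadratic
risks must miss this constant by a factor of at least two
(Proposition~\ref{prop:quad}).
\end{itemize}

\section{Related Work}

\paragraph{Surrogate transfer and gradient alignment.}
Calibration theory compares surrogate and target excess risks through their
minimizers~\cite{bartlett}. Gradient cosines are used to gate auxiliary
losses~\cite{du} and to select training data~\cite{less}. Shen~\cite{shen} gives
one-step, pathwise and selection bounds in terms of the calibration gap. We keep
that notion of alignment and optimize over all training procedures.

\paragraph{Optimization with relative gradient error.}
Our signal model is Polyak's~\cite{polyak}. Gradient descent tolerates every
relative error below one~\cite{polyak,deklerk}, whereas the worst-case
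guarantees of standard accelerated methods deteriorate
quickly~\cite{gannot,vernimmen}. Acceleration is known to survive errors of
order $Q^{-1/2}$ at condition number $Q$~\cite{kornilov}, and errors of order
$\varepsilon^{1/4}$ for convex problems solved to normalized accuracy
$\varepsilon$~\cite{tyurin}. Both tolerances vanish as the problem becomes
harder. Gaucher et al.~\cite{gaucher} ask whether relative error makes
acceleration intrinsically harder. Vasin and Gasnikov~\cite{vasin} derive lower
bounds for this oracle by potential theory, and describe the optimal dependence
on the error level and the condition number as unresolved. We know of no
published bounds that identify the leading constant in the exponent for general
convex functions. Absolute errors~\cite{devolder} and unbiased multiplicative
noise~\cite{gupta} are different models.

\paragraph{Sources of the techniques.}
The upper bound uses a multiplier of Zames--Falb type~\cite{zames}, as in the
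control-theoretic analysis of optimizers~\cite{lessard,gannot}. Obtaining a
constant phase margin from a fractional power goes back to Bode~\cite{bode}, and
fractional gradient dynamics appear in \cite{hai}. The lower bound reveals
coordinates one block at a time and hides the rest by a random
rotation~\cite{nemirovski,woodworth,carmon}. Hard functions defined by
minimizing over a simplex were used by Drori~\cite{drori}. Comparing a minimizer
with its translates follows the method of Savar\'e~\cite{savare} and the
energy-flux argument of fracture mechanics~\cite{rice}.

\section{Problem Setting}

\paragraph{Decision risk.}
We identify the accessible update space with $\R^d$ and the initial checkpoint
with $\theta_0=0$. The decision risk $\cD:\R^d\to\R$ is convex with a
$\beta$-Lipschitz gradient. It attains its minimum $\cD^*$ at a point $\theta^*$
with $\norm{\theta^*}\le R$.

\paragraph{Aligned signals.}
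For $\gamma\in(0,1]$, a vector $g$ is \emph{$\gamma$-aligned at $\theta$} if
\begin{equation}\label{eq:aligned}
\norm{g-\nabla\cD(\theta)}\le\sqrt{1-\gamma^2}\,\norm{\nabla\cD(\theta)}.
\end{equation}
Let $g_\cL$ be a surrogate gradient, and let $c^*$ attain the calibration gap
$\inf_{c\ge0}\norm{\nabla\cD(\theta)-cg_\cL}$ of \cite{shen}. For nonzero
gradients, $c^*g_\cL$ is $\gamma$-aligned exactly when
$\cos(g_\cL,\nabla\cD(\theta))\ge\gamma$. The surrogate may change between
updates, as it does under trajectory selection or on-policy sampling. We
therefore assume nothing about the signals beyond \eqref{eq:aligned}.

\paragraph{Training procedures.}
Fix a pool size $N\ge1$ and a tolerance $\delta>0$. In each of $T$ rounds, a
procedure chooses $N$ points as a measurable function of earlier replies and a
random seed. At each chosen point $\theta$ it receives a $\gamma$-aligned signal
and an estimate of $\cD(\theta)$ with error at most $\delta(\cD(\theta)-\cD^*)$.
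It then outputs a point $\widehat\theta$. Define the minimax excess risk
\[
\cE_T(\gamma)=\inf_{\text{procedures}}\ \sup_{d,\ \cD,\ \text{replies}}\
\frac{\E\,\cD(\widehat\theta)-\cD^*}{\beta R^2}.
\]
All our bounds are uniform in $N$ and $\delta$, which may depend on $T$.

\section{Main Results}

\subsection{The optimal transfer rate under weak alignment}

\begin{theorem}[Sharp exponent]\label{thm:main}
There are absolute constants $C_0,\gamma_0>0$ with the following property. For
every $\gamma\in(0,\gamma_0]$ there are $c_\gamma,C_\gamma>0$ such that, for all
$T\ge1$,
\[
c_\gamma\,T^{-(1+\gamma/\pi+C_0\gamma^{6/5})}
\ \le\ \cE_T(\gamma)\ \le\
C_\gamma\,T^{-(1+\gamma/\pi)}.
\]
\end{theorem}

\begin{corollary}[Dependence on the condition number]\label{cor:strong}
Let $T_\gamma(Q)$ be the least number of rounds in which some procedure
guarantees $\E\,\cD(\widehat\theta)-\cD^*\le\frac1{10}(\cD(\theta_0)-\cD^*)$ on
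all $\mu$-strongly convex risks with $\beta/\mu\le Q$. For $\gamma\le\gamma_0$
and all sufficiently large $Q$,
\[
c'_\gamma\,Q^{1/(1+\gamma/\pi+C_0\gamma^{6/5})}
\ \le\ T_\gamma(Q)\ \le\
C'_\gamma\,Q^{1/(1+\gamma/\pi)},
\]
where $c'_\gamma,C'_\gamma>0$ depend only on $\gamma$.
\end{corollary}

\emph{Proof.} Both statements follow from the next two theorems; see
Appendix~\ref{app:main}.

\subsection{Which optimizer attains the rate?}

Given $b\in(0,1)$, $h>0$ and $T\ge20$, put $q=1-3(\log T)/T$. \emph{Fractional
momentum} sets
\begin{equation}\label{eq:method}
\theta_t=-\frac h\beta\sum_{k=1}^t q^k\binom{k+b}{k}\,g_{t-k},
\qquad t=1,\dots,T,
\end{equation}
where $g_t$ is the signal received at $\theta_t$. A signal of age $k$ has weight
of order $k^bq^k$. At $b=0$ the formula reduces to gradient descent with weight
decay. The method uses one signal per round and no risk estimates.

\begin{theorem}[Upper bound at every cosine]\label{thm:upper}
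Let $\gamma\in(0,1]$, $0<b<\arcsin(\gamma)/\pi$ and
$h=b\gamma^2\cos(\pi b+\arccos\gamma)/32$. For all $\gamma$-aligned signals,
the iterates \eqref{eq:method} satisfy
\[
\cD(\theta_T)-\cD^*\le C_{\gamma,b}\,\beta R^2
\left(\frac{\log T}{T}\right)^{1+b}.
\]
\end{theorem}

\emph{Proof.} See Appendix~\ref{app:upper}.

The condition on $b$ is a budget of angles. The sequence of signals makes an
angle of at most $\arccos\gamma$ with the sequence of true gradients. In the
proof, momentum rotates it by at most a further $\pi b$. Descent persists as
long as the total angle is acute.

\subsection{Consequence for optimizer design and selection}

\begin{theorem}[Lower bound for every procedure]\label{thm:lower}
There are absolute constants $C_0,\gamma_0>0$ with the following property. Let
$\gamma\le\gamma_0$ and $\omega=\gamma/\pi+C_0\gamma^{6/5}$. For all $T,N,\delta$
and all sufficiently large $d$, every randomized procedure has a smooth convex
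risk and a valid rule for replies on which
\[
\E\,\cD(\widehat\theta)-\cD^*\ge c_\gamma\,\beta R^2\,T^{-(1+\omega)}.
\]
\end{theorem}

\emph{Proof.} See Appendices~\ref{app:hard}--\ref{app:lower}.

The hard risk has its coordinates arranged in consecutive blocks. At every point
supported on the blocks seen so far, a fraction of nearly $\pi\omega$ of the
gradient's norm lies in those blocks and the next one. Deleting the rest of the
gradient therefore leaves an aligned signal that reveals only one new block.

\textbf{\emph{Joint interpretation.}} Under weak alignment:

(i) a change of optimizer alone raises the exponent from $1$ to $1+\gamma/\pi$;
and

(ii) no further device improves the leading term in the worst case. This
includes adaptive preconditioning and selecting among candidate updates by their
measured decision utility.

\subsection{The role of non-quadratic risks}

With exact gradients, quadratic functions already force the optimal exponent.
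With weakly aligned signals they do not.

\begin{proposition}[Quadratics allow twice the gain]\label{prop:quad}
Let $\cD$ be quadratic, let $0<b<2\arcsin(\gamma)/\pi$, and let $h>0$ be small
enough in terms of $\gamma$ and $b$. Then the average of the last
$\lceil T/(3\log T)\rceil$ iterates of \eqref{eq:method} has excess risk at most
$C_{\gamma,b,h}\,\beta R^2((\log T)/T)^{1+b}$.
\end{proposition}

\emph{Proof.} See Appendix~\ref{app:quad}.

For small $\gamma$, general convex risks are therefore polynomially harder than
quadratic ones. No choice of Hessian spectrum can prove
Theorem~\ref{thm:lower}.

\section{Limitations}

The two exponents agree to first order as $\gamma\to0$. We do not determine the
exact exponent at a fixed $\gamma$. The constant $\gamma_0$ from our proof is
very small, and $c_\gamma$ is exponentially small in $\gamma^{-2/5}$, so the
lower bound makes no numerical prediction at the cosines measured in
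\cite{shen}. The upper bound needs convexity and the calibrated scale in
\eqref{eq:aligned}. The lower bound uses high dimension and signals that change
between rounds. It does not cover the exact gradients of a single smooth convex
surrogate. We report no experiments.

\section{Conclusion}

For weakly aligned surrogate updates on a smooth convex decision risk, the best
attainable exponent is $1+\gamma/\pi+O(\gamma^{6/5})$. Fractional momentum
attains it, and no optimizer or selection rule improves its first-order term.
The exact exponent at intermediate cosines remains to be found.

\appendix
\section{Proofs}

Appendices~\ref{app:upper} and~\ref{app:quad} share one set of auxiliary
symbols, and Appendices~\ref{app:hard}--\ref{app:main} share another.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Normalize $\beta=1$ and $\cD^*=0$. Constants $C$ depend only on $\gamma$ and
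$b$. Put $u_t=\nabla\cD(\theta_t)$ and $n=T/(3\log T)\ge2$, so that $q=1-1/n$
and $q^T\le T^{-3}$. Sequences vanish at negative times. Let
$(\Delta a)_t=a_t-qa_{t-1}$, and define real powers of $\Delta$ by the binomial
series. Then \eqref{eq:method} reads $\theta=-h(\Delta^{-1-b}-I)g$.

Write $(1-z)^b=1-\sum_{k\ge1}\nu_kz^k$. The $\nu_k$ are positive and decreasing,
and
\[
1-\sum_{k\ge1}\nu_kq^k=n^{-b},\qquad
\bar\nu_k:=1-\sum_{i=1}^k\nu_i=\prod_{i=1}^k\Bigl(1-\frac bi\Bigr)
\in\bigl(0,(k+1)^{-b}\bigr].
\]
Exchanging sums gives, for any sequence $a$,
\begin{equation}\label{eq:exchange}
\sum_{t=0}^Tq^{-t}(\Delta^ba)_t=\sum_{s=0}^Tq^{-s}\,\bar\nu_{T-s}\,a_s.
\end{equation}
Set $y_t=\theta_t-u_t$. Let $e_0=\theta^*$ and $e_t=\theta^*/n$ for $t\ge1$. We
bound the following sum from both sides:
\[
S=\sum_{t=0}^Tq^{-t}\ip{(\Delta^bu)_t}{(\Delta y)_t-e_t}.
\]

\paragraph{Step 1: convexity bounds $S$ from below.}
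Define $F_t=\cD(\theta_t)-\frac12\norm{u_t}^2$ and the affine functions
$\phi_t(y)=F_t+\ip{u_t}{y-y_t}$, with $\phi_t\equiv0$ for $t<0$. Smooth convex
functions satisfy \cite[Theorem~2.1.5]{nesterov}
\[
\cD(\theta')\ge\cD(\theta)+\ip{\nabla\cD(\theta)}{\theta'-\theta}
+\tfrac12\norm{\nabla\cD(\theta')-\nabla\cD(\theta)}^2.
\]
Applied to pairs among $\theta_0,\dots,\theta_T,\theta^*$, this gives
$\phi_s(y_t)\le F_t$, $\phi_s(\theta^*)\le0$ and $F_t\ge0$.

Let $\Phi_t=\phi_t-\sum_{k\ge1}\nu_kq^k\phi_{t-k}$, which is affine with slope
$(\Delta^bu)_t$, and let $E_t=\Phi_t(y_t)$. Then $E_t\ge n^{-b}F_t$. Fix $t\ge1$
and put $B_s=F_{t-1}-\phi_s(y_{t-1})\ge0$ for $s\le t$. Since $B_{t-1}=0$ and
$\nu_kq^k$ decreases,
\begin{align*}
\Phi_t(y_{t-1})
&=n^{-b}F_{t-1}-B_t+\sum_{k\ge1}\nu_{k+1}q^{k+1}B_{t-1-k}\\
&\le n^{-b}F_{t-1}+\sum_{k\ge1}\nu_kq^kB_{t-1-k}=E_{t-1}.
\end{align*}
For $t\ge1$, the inner product in $S$ therefore equals
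\[
\Phi_t(y_t)-q\Phi_t(y_{t-1})-\tfrac1n\Phi_t(\theta^*)
\ \ge\ E_t-qE_{t-1}-\tfrac1n\Phi_t(\theta^*).
\]
For $t=0$ it equals $E_0-\Phi_0(\theta^*)\ge E_0-\frac1n\Phi_0(\theta^*)$. By
\eqref{eq:exchange}, $\sum_{t\le T}q^{-t}\Phi_t(\theta^*)\le0$. Telescoping
yields
\begin{equation}\label{eq:Slower}
S\ge q^{-T}E_T\ge q^{-T}n^{-b}F_T.
\end{equation}

\paragraph{Step 2: alignment bounds $S$ from above.}
The signal $g_T$ is never used, so take $g_T=u_T$. Extend the sequences to $t>T$
by requiring $(\Delta^bu)_t=0$ and $g_t=u_t$. Use the inner product
$\ip{a}{a'}_q=\sum_{t\ge0}q^{-t}\ip{a_t}{a'_t}$. The map
$a\mapsto\sum_tq^{-t/2}a_tz^t$ is an isometry into $L^2$ of the unit circle,
viewed as a real Hilbert space. It turns $\Delta$ into multiplication by
\[
m(z)=1-\sqrt q\,z,\qquad |\arg m|<\frac\pi2,\qquad\frac1{2n}\le|m|\le2.
\]
All powers of $\Delta$ are thus bounded. Since $\Delta^bu$ has finite support,
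$u$ and $g$ have finite norm.

Condition \eqref{eq:aligned} says
$2\ip{u_t}{g_t}\ge\norm{g_t}^2+\gamma^2\norm{u_t}^2$, and this also holds for
$t\ge T$. Summing over $t$ shows that the angle between $u$ and $g$ is at most
$\arccos\gamma$, and that $\frac{\gamma^2}2\norm u_q\le\norm g_q\le2\norm u_q$.

Up to time $T$ we have $\Delta y=-h\Delta^{-b}g+h\Delta g-\Delta u$, and after
time $T$ the sequence $\Delta^bu$ vanishes. Hence
\[
S=-h\ip{\Delta^bu}{\Delta^{-b}g}_q+h\ip{\Delta^bu}{\Delta g}_q
-\ip{\Delta^bu}{\Delta u}_q-\sum_{t\le T}q^{-t}\ip{(\Delta^bu)_t}{e_t}.
\]
The first inner product is $\ip{u}{Ug}$, where $U$ multiplies by
$e^{-2ib\arg m}$. This symbol has modulus one and real part at least
$\cos\pi b$. So $U$ preserves norms and turns $g$ by an angle of at most
$\pi b$. The triangle inequality for angles gives
\[
\ip{\Delta^bu}{\Delta^{-b}g}_q\ge c_1\norm u_q^2,\qquad
c_1=\tfrac{\gamma^2}2\cos(\pi b+\arccos\gamma)>0.
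\]
Next, $|m|^2/2\le|m|^{1+b}\le2|m|$ and $\cos((1-b)\arg m)\ge\sin(\pi b/2)\ge b$.
Since $h=bc_1/16$, the second and third terms of $S$ sum to at most
\[
4h\norm{\Delta u}_q\norm u_q-\frac b2\norm{\Delta u}_q^2
\le\frac{8h^2}b\norm u_q^2=\frac{hc_1}2\norm u_q^2.
\]
Finally, $b<1/2$ gives $\sum_kq^k\bar\nu_k^2\le Cn^{1-2b}$. By
\eqref{eq:exchange} and Cauchy--Schwarz, the last term of $S$ is at most
$Z\norm u_q$, where $Z=R(1+Cq^{-T/2}n^{-1/2-b})$. Thus
$S\le-\frac{hc_1}2\norm u_q^2+Z\norm u_q$.

\paragraph{Step 3: conclusion.}
Combining this with \eqref{eq:Slower},
\[
q^{-T}n^{-b}F_T+\frac{hc_1}4\norm u_q^2\le\frac{Z^2}{hc_1}.
\]
Since $\norm{u_T}^2\le q^T\norm u_q^2$, we obtain
\[
\cD(\theta_T)=F_T+\tfrac12\norm{u_T}^2\le Cq^Tn^bZ^2
\le CR^2\bigl(q^Tn^b+n^{-1-b}\bigr)\le CR^2n^{-1-b}.\qquad\qed
\]

\subsection{The hard function}\label{app:hard}

Here $C$ denotes absolute constants, and $\omega>0$ is below a sufficiently
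small absolute constant. Set
\[
\varepsilon=\omega^{2/5},\qquad M=\lceil\exp(\omega^{-2/5})\rceil,\qquad
\vartheta=\omega\log M,\qquad K^2=\frac1\pi\log\frac M\varepsilon+72.
\]
In particular, $\vartheta\le\varepsilon/4$, $20\sqrt\varepsilon\le1/2$ and
$M\ge\max\{4/\varepsilon,60K^2\}$. For an integer $L\ge1$, put
\[
r_\ell=M^\ell,\qquad w_\ell=\omega^2e^{-\vartheta\ell},\qquad n=r_{L+1},\qquad
G=w_Ln,\qquad R=4Kn.
\]
Then $G/R^2$ equals $n^{-1-\omega}$ times a constant depending only on $\omega$.

The function is built from levels $\ell=0,\dots,L$. Level $\ell$ carries a
square-root profile that handles distances between $r_\ell$ and $r_{\ell+1}$. The
constant $\pi$ enters through the following lemma.

\begin{lemma}[Profiles]\label{lem:profile}
For each $\ell$ there are $z_\ell,\chi_\ell:\Z\to[0,\infty)$, supported in
$[0,6r_{\ell+1}]$, such that:
\begin{enumerate}[label=(\alph*),nosep]
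\item $\chi_\ell(j)=0$ for $j\le4\varepsilon r_\ell$;
\item $\norm{z_\ell}\le K$, $\norm{\chi_\ell(\cdot+1)-\chi_\ell}\le K$ and
$\norm{\chi_\ell}\le Kr_{\ell+1}$;
\item $(z_\ell*\chi_\ell)(y')\ge(1-20\sqrt\varepsilon)\,y$ for all integers with
$r_\ell\le y\le2r_{\ell+1}$ and $|y'-y|\le3\varepsilon r_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_i=4^{-i}\binom{2i}i$, the coefficients of $(1-z)^{-1/2}$. Then
$\sum_{i=0}^ka_ia_{k-i}=1$, $a_i^2\le1/(\pi i)$ for $i\ge1$, and
$\sum_{i<k}a_i\le2\sqrt k$. Put $i_0=\lfloor4\varepsilon r_\ell\rfloor$ and
$i_1=3r_{\ell+1}$. Let $z_\ell(i)=a_i\one\{i_0\le i<i_1\}$. Let
$\chi_\ell(j)=\sum_{i<j}z_\ell(i)$ for $j\le i_1$, and let $\chi_\ell$ decrease
linearly to zero on $[i_1,2i_1]$ and vanish afterwards. Part (a) is immediate.

Since $i_1/(i_0+1)\le M/\varepsilon$, we have
$\norm{z_\ell}^2\le\frac1\pi\log(M/\varepsilon)+2$. Since
$\chi_\ell\le2\sqrt{i_1}$, the linear part adds at most $4$ to the squared norm
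of the increments, and $\norm{\chi_\ell}^2\le8i_1^2=72r_{\ell+1}^2$. This proves
(b).

For $0\le y'\le i_1$, the value $(z_\ell*\chi_\ell)(y')$ is the sum of
$a_ia_{i'}$ over $i+i'<y'$ with $i,i'\ge i_0$. Without the last restriction the
sum is $y'$. The omitted terms total at most
$2(\sum_{i<i_0}a_i)(\sum_{i<y'}a_i)\le8\sqrt{i_0y'}$. Part (c) follows from
$i_0\le4\varepsilon y$ and $|y'-y|\le3\varepsilon y$.
\end{proof}

A \emph{configuration} is a vector $s=(s_0,\dots,s_L)\in\Z^{L+1}$ with
$|s_L|\le n$ and
\[
d_\ell:=\frac{s_{\ell+1}-s_\ell}{r_{\ell+1}}\in[-2\varepsilon,\varepsilon]
\qquad(0\le\ell<L).
\]
Every configuration satisfies
\begin{equation}\label{eq:offset}
|s_\ell-s_0|\le3\varepsilon r_\ell.
\end{equation}
Its \emph{amplitudes} are $A_L=1$ and $A_\ell=e^{d_\ell}A_{\ell+1}$. It defines
a vector with nonnegative entries,
\[
X(s)_{\ell,j}=A_\ell\,\chi_\ell(s_\ell-j),\qquad
0\le\ell\le L,\quad-8n\le j\le2n.
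\]
This range of $j$ contains all the supports. Call the total dimension $d_0$. For
a probability distribution $\lambda$ on the finite set of configurations, write
$\E_\lambda$ for its expectation. Define
\begin{equation}\label{eq:f}
f(x)=\min_\lambda\Bigl\{\frac12\norm{\E_\lambda X(s)-X(0)-x}^2
+\frac12\sum_{\ell<L}w_\ell r_{\ell+1}(\E_\lambda A_\ell)^2
-w_L\,\E_\lambda s_L\Bigr\}.
\end{equation}
Informally, the last term pulls the coarsest profile forward. A finer profile
can lag behind only by increasing its amplitude, which the middle term charges.

The function $f$ is the Moreau envelope of a closed convex function with compact
domain. Hence \cite{moreau} it is convex with a $1$-Lipschitz gradient
$\nabla f(x)=x-P(x)$. Here $P(x)=\E_\lambda X(s)-X(0)$ for any minimizing
$\lambda$, and $P$ is $1$-Lipschitz. Since
$\norm{X(s)}\le\sum_\ell e^{\varepsilon(L-\ell)}Kr_{\ell+1}\le2Kn$, we have
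$\norm{P(x)}\le R$.

Let $\cV_t$ be the space of vectors supported on $\{j<t\}$, and let $\Pi_t$ be
the projection onto it. By Lemma~\ref{lem:profile}(a), $X(0)\in\cV_0$.

\begin{lemma}[Gap]\label{lem:gap}
We have $f\ge-G$ and $f(0)\le0.1G$, and some $x^\circ$ with
$\norm{x^\circ}\le R$ has $f(x^\circ)\le-0.9G$. If $x\in\cV_t$ with
$0\le t\le n/4$, and $\lambda$ is a minimizer in \eqref{eq:f}, then
\[
f(x)\ge-0.3G,\qquad\norm{\nabla f(x)}\ge\frac G{5R},\qquad
w_L^2\,\lambda\{s_L=n\}\le w_0\norm{\nabla f(x)}^2.
\]
\end{lemma}

\begin{proof}
The bound $f\ge-G$ follows from $s_L\le n$. Constant configurations have all
amplitudes equal to one, and
$\frac12\sum_{\ell<L}w_\ell r_{\ell+1}\le\frac G2\sum_{i\ge1}M^{-(1-\omega)i}\le0.1G$.
Point masses at $0$ and at $(n,\dots,n)$ give the next two claims, with
$x^\circ=X(n,\dots,n)-X(0)$.

Let $x\in\cV_t$ and $v^+=(I-\Pi_t)\E_\lambda X(s)=-(I-\Pi_t)\nabla f(x)$.
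Pairing level $L$ of $v^+$ with $z_L(\cdot-t)$ gives
\[
\E_\lambda(z_L*\chi_L)(s_L-t)\le K\norm{v^+}.
\]
The integrand is nonnegative. By Lemma~\ref{lem:profile}(c), it is at least
$(s_L-t)/2$ when $s_L-t\ge r_L$. Therefore
$\E_\lambda s_L\le t+r_L+2K\norm{v^+}$ and $\lambda\{s_L=n\}\le3K\norm{v^+}/n$.
The first inequality gives
\[
f(x)\ge\tfrac12\norm{v^+}^2-w_L\bigl(t+r_L+2K\norm{v^+}\bigr)
\ge-w_L(t+r_L)-2K^2w_L^2\ge-0.3G.
\]
If $\norm x\le2R$, convexity gives
$\norm{\nabla f(x)}\ge0.6G/\norm{x-x^\circ}\ge G/(5R)$. Otherwise
$\norm{\nabla f(x)}\ge\norm x-R\ge R\ge G/(5R)$. Equivalently,
$w_L\le20K\norm{\nabla f(x)}$. Hence
$w_L^2\lambda\{s_L=n\}\le(60K^2/n)\,w_L\norm{\nabla f(x)}^2$, which proves the
last claim.
\end{proof}

\subsection{The visible fraction of the gradient}\label{app:visible}

\begin{lemma}[Key estimate]\label{lem:key}
There is an absolute constant $C_1>0$ such that, for every $L$, every integer
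$1\le t\le n/4$ and every $x\in\cV_{t-1}$,
\[
\norm{\Pi_t\nabla f(x)}\ge(1-C_1\omega^{1/5})\,\pi\omega\,\norm{\nabla f(x)}.
\]
\end{lemma}

\begin{proof}
Fix a minimizer $\lambda$ in \eqref{eq:f}. Let $v=-\nabla f(x)$, $v^-=\Pi_tv$
and $v^+=v-v^-$. Since $x$ and $X(0)$ lie in $\cV_{t-1}$,
\begin{equation}\label{eq:vplus}
v_{\ell,j}=\E_\lambda X(s)_{\ell,j}\ge0\qquad(j\ge t-1).
\end{equation}
For $0\le\ell\le L$, define
\[
\xi_\ell=w_\ell\,\E_\lambda A_\ell,\qquad
\bar\xi_\ell=\max_{\ell\le m\le L}e^{-\varepsilon(m-\ell)/2}\xi_m,\qquad
\alpha_\ell=K\norm{v^-_{\ell,\cdot}}.
\]
Then $\xi_L=w_L$ and $\norm\alpha=K\norm{v^-}$. From $d_\ell\le\varepsilon$ and
$\vartheta\le\varepsilon/4$ we get
\begin{equation}\label{eq:growth}
A_\ell\le e^\varepsilon A_{\ell+1},\qquad
\xi_\ell\le e^{5\varepsilon/4}\xi_{\ell+1}.
\end{equation}
Put $\psi_\ell^\pm(i)=\sum_jv^\pm_{\ell,j}\chi_\ell(i-j)$ and
$\psi_\ell=\psi_\ell^-+\psi_\ell^+$. By \eqref{eq:vplus} and
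Lemma~\ref{lem:profile}(b),
\begin{equation}\label{eq:psi}
\psi_\ell^+\ge0,\qquad|\psi_\ell^-|\le r_{\ell+1}\alpha_\ell,\qquad
|\psi_\ell^-(i)-\psi_\ell^-(i')|\le|i-i'|\,\alpha_\ell.
\end{equation}
By the optimality condition on the simplex, every $s$ in the support of
$\lambda$ minimizes
\[
\Psi(s)=\sum_{\ell\le L}A_\ell\psi_\ell(s_\ell)
+\sum_{\ell<L}A_\ell r_{\ell+1}\xi_\ell-w_Ls_L
\]
over all configurations. We compare such an $s$ with two kinds of shifts.
Forward shifts bound $\bar\xi$ in terms of $v^-$, and backward shifts bound
$v^+$ in terms of $\bar\xi$.

\medskip\noindent\textbf{Step 1: forward shifts.}
Let $Y(s)=\sum_kA_k\psi_k^+(s_k+1)\ge0$. By \eqref{eq:vplus},
\[
\E_\lambda Y=\sum_k\sum_{j\ge t}v_{k,j}v_{k,j-1}\le\norm v^2.
\]
Fix $s$ in the support of $\lambda$. Call level $\ell$ \emph{free} if adding $1$
to each of $s_0,\dots,s_\ell$ gives a configuration. We claim that a free level
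satisfies
\begin{equation}\label{eq:free}
A_\ell\xi_\ell\le\sum_{k\le\ell}(1+M^{k-\ell})A_k\alpha_k+Y.
\end{equation}
For $\ell=L$, the shift preserves the amplitudes and lowers the last term of
$\Psi$ by $w_L$, so \eqref{eq:psi} gives the claim. For $\ell<L$, write
$r=r_{\ell+1}$. The shift multiplies $A_0,\dots,A_\ell$ by $e^{-1/r}$. Since it
cannot decrease $\Psi$,
\begin{align*}
(e^{1/r}-1)\sum_{k\le\ell}A_k\bigl(\psi_k(s_k)+r_{k+1}\xi_k\bigr)
&\le\sum_{k\le\ell}A_k\bigl(\psi_k(s_k+1)-\psi_k(s_k)\bigr)\\
&\le\sum_{k\le\ell}A_k\alpha_k+Y.
\end{align*}
The last expression is nonnegative, so it remains an upper bound when
$e^{1/r}-1$ is replaced by the smaller number $1/r$. By \eqref{eq:psi}, the sum
on the left is at least
$r(A_\ell\xi_\ell-\sum_{k\le\ell}M^{k-\ell}A_k\alpha_k)$. This proves
\eqref{eq:free}.

If $\ell<L$ is not free, then $d_\ell<-2\varepsilon+1/M\le-7\varepsilon/4$. In
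that case \eqref{eq:growth} gives
$A_\ell\xi_\ell\le e^{-\varepsilon/2}A_{\ell+1}\xi_{\ell+1}$. If $L$ is not
free, then $s_L=n$. Starting from any $\ell$, move up to the first free level,
or to $L$ if there is none. This yields
\[
A_\ell\xi_\ell\le
\sum_k\bigl(\one\{k\le\ell\}+2e^{-\varepsilon|k-\ell|/2}\bigr)A_k\alpha_k+Y
+e^{-\varepsilon(L-\ell)/2}w_L\one\{s_L=n\}.
\]
Take $\E_\lambda$ and multiply by $w_\ell$. Using $\E_\lambda A_k=\xi_k/w_k$,
$\vartheta\le\varepsilon/4$ and the last claim of Lemma~\ref{lem:gap}, we obtain
\begin{equation}\label{eq:xi}
\xi_\ell^2\le
\sum_k\bigl(e^{-\vartheta(\ell-k)}\one\{k\le\ell\}
+2e^{-\varepsilon|k-\ell|/4}\bigr)\xi_k\alpha_k
+\bigl(w_\ell+w_0e^{-\varepsilon(L-\ell)/4}\bigr)\norm v^2.
\end{equation}
The same bound, with $3$ in place of $2$, holds for $\bar\xi_\ell^2$. To see
this, apply \eqref{eq:xi} at $m\ge\ell$ and multiply by
$e^{-\varepsilon(m-\ell)}$. The indicator terms with $\ell<k\le m$ then have
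coefficient at most $e^{-\varepsilon(k-\ell)}$, and every other term is at most
its counterpart at $\ell$.

Now sum over $\ell$, and use $\xi\le\bar\xi$ and Cauchy--Schwarz, as in the
proof of Hardy's inequality:
\[
\norm{\bar\xi}^2\le\Bigl(\frac1\vartheta+\frac C\varepsilon\Bigr)
\norm{\bar\xi}\norm\alpha+\frac{Cw_0}\vartheta\norm v^2.
\]
Consequently,
\begin{equation}\label{eq:hardy}
\norm{\bar\xi}\le\Bigl(\frac1\vartheta+\frac C\varepsilon\Bigr)\norm\alpha
+C\sqrt{w_0/\vartheta}\,\norm v.
\end{equation}

\medskip\noindent\textbf{Step 2: backward shifts.}
Let $W(s)=\ip{v^+}{X(s)}=\sum_\ell A_\ell\psi_\ell^+(s_\ell)$, so that
$\E_\lambda W=\norm{v^+}^2$. By \eqref{eq:offset} and
Lemma~\ref{lem:profile}(a), $W$ vanishes on every configuration with $s_0\le t$.

Let $s$ be in the support of $\lambda$, with $y:=s_0-t\ge1$. Note that
$y\le2n$. Let $\ell\le L$ be the largest level with $r_\ell\le y$. Let $m$ be
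the smallest index with $\ell<m<L$ and $d_m\le\varepsilon/2$, and put $m=L$ if
there is none. By this choice and \eqref{eq:growth},
\begin{equation}\label{eq:amp}
A_k\le e^{3\varepsilon}e^{-\varepsilon(k-\ell)/2}A_\ell\quad(\ell\le k\le m),
\qquad A_k\le e^{\varepsilon(\ell-k)}A_\ell\quad(k<\ell).
\end{equation}

Form $s'$ by subtracting $y$ from each of $s_0,\dots,s_m$. This is a
configuration. Indeed, if $m<L$, then only $d_m$ changes, and it rises by
$y/r_{m+1}\le1/M\le\varepsilon/2$. If $m=L$, then no $d_k$ changes and
$s'_L\ge t-3\varepsilon r_L\ge-n$. Since $s'_0=t$, we have $W(s')=0$.

Suppose $m<L$. The shift multiplies $A_0,\dots,A_m$ by
$e^{y/r_{m+1}}\le1+(1+\varepsilon)y/r_{m+1}$. Then $\Psi(s)\le\Psi(s')$ and
\eqref{eq:psi} give
\begin{equation}\label{eq:back}
W(s)\le\sum_{k\le m}A_k\alpha_k\min\{y,2r_{k+1}\}
+(1+\varepsilon)\,y\sum_{k\le m}M^{k-m}A_k(\alpha_k+\xi_k).
\end{equation}
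If $m=L$, the amplitudes are unchanged and the last term of $\Psi$ rises by
$yw_L=yA_L\xi_L$. So \eqref{eq:back} holds in that case too.

By \eqref{eq:growth} and \eqref{eq:amp},
\[
\sum_{k\le m}M^{k-m}A_k\xi_k\le(1+\varepsilon)A_m\xi_m
\le(1+C\varepsilon)A_\ell\bar\xi_\ell.
\]
For the terms containing $\alpha_k$, use \eqref{eq:amp}, together with
$r_{k+1}\le yM^{k+1-\ell}$ when $k<\ell$. The result is
\[
W(s)\le yA_\ell\sigma_\ell,\qquad
\sigma_\ell:=(1+C\varepsilon)\bar\xi_\ell
+C\sum_ke^{-\varepsilon|k-\ell|/2}\alpha_k.
\]
The numbers $\sigma_0,\dots,\sigma_L$ do not depend on $s$.

Define the nonnegative vector $Z_{k,j}=\sigma_kz_k(j-t)$. It is supported on
$\{j\ge t\}$ and has $\norm Z\le K\norm\sigma$. Keeping only level $\ell$, and
using \eqref{eq:offset} and Lemma~\ref{lem:profile}(c),
\[
\ip Z{X(s)}\ge\sigma_\ell A_\ell\,(z_\ell*\chi_\ell)(s_\ell-t)
\ge(1-20\sqrt\varepsilon)\,W(s).
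\]
The inequality between the outer terms is trivial when $s_0\le t$. Averaging
over $\lambda$ gives $\ip Z{v^+}\ge(1-20\sqrt\varepsilon)\norm{v^+}^2$. By
Cauchy--Schwarz and Young's convolution inequality,
\begin{equation}\label{eq:hidden}
\norm{v^+}\le(1+C\sqrt\varepsilon)\,K
\Bigl(\norm{\bar\xi}+\frac C\varepsilon\norm\alpha\Bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: the constant.}
Combining \eqref{eq:hardy} and \eqref{eq:hidden},
\[
\norm{v^+}\le(1+C\sqrt\varepsilon)\frac{K^2}\vartheta
\Bigl(1+\frac{C\vartheta}\varepsilon\Bigr)\norm{v^-}
+CK\sqrt{w_0/\vartheta}\,\norm v.
\]
Our parameters satisfy
\[
\sqrt\varepsilon=\omega^{1/5},\qquad
\frac\vartheta\varepsilon\le2\omega^{1/5},\qquad
\frac{K^2}\vartheta\le\frac{1+C\omega^{1/5}}{\pi\omega},\qquad
K\sqrt{w_0/\vartheta}\le C\omega^{1/2}.
\]
Together with $\norm v\le\norm{v^-}+\norm{v^+}$, this gives
$\norm v\le(1+C\omega^{1/5})\norm{v^-}/(\pi\omega)$.
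\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $C_0=C_1$ and $\omega=\gamma/\pi+C_0\gamma^{6/5}$. For $\gamma_0$ small we
have $\omega\le\gamma$, and
\[
\gamma':=(1-C_1\omega^{1/5})\pi\omega
\ge\gamma(1-C_1\gamma^{1/5})(1+\pi C_1\gamma^{1/5})>\gamma.
\]
Put $\rho=\sqrt{1-\gamma^2}$ and $\rho'=\sqrt{1-\gamma'^2}<\rho$. Choose any
$L$ and $\mu$ with
\begin{equation}\label{eq:mu}
n\ge4T,\qquad0<\mu\le\frac{(\rho-\rho')\,G}{60R^2}.
\end{equation}

\paragraph{The risk.}
Let $V:\R^{d_0}\to\R^d$ be a uniformly random linear isometry, and define
\[
\cD(\theta)=f(V^\top\theta)+\tfrac12\norm{(I-VV^\top)\theta}^2
+\tfrac\mu2\norm\theta^2
=\tfrac{1+\mu}2\norm\theta^2-H(V^\top\theta).
\]
Here $H(x)=\frac12\norm x^2-f(x)$ has gradient $P$, so it is $R$-Lipschitz. The
risk $\cD$ is $\mu$-strongly convex and $(1+\mu)$-smooth, with
$\nabla\cD(\theta)=(1+\mu)\theta-VP(V^\top\theta)$. In particular
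$\norm{\theta^*}\le R$. Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:values}
\cD^*\le\cD(Vx^\circ)\le-0.85G,\qquad\cD(0)-\cD^*\le1.1G.
\end{equation}

\paragraph{Truncated replies.}
First run the procedure with the following replies. To a query $\theta$ in round
$t$, put $x=\Pi_{t-1}V^\top\theta$ and return
\[
g=(1+\mu)\theta-V\Pi_tP(x),\qquad
\widehat\cD=\tfrac{1+\mu}2\norm\theta^2-H(x).
\]
These replies use only the columns of $V$ with $j<t$. So the queries of round
$t$ depend only on the seed and the columns with $j<t-1$. Conditionally on
these, each remaining column is uniform on the unit sphere of a subspace of
dimension at least $d-d_0$. The conditional expectation of
$\norm{(I-\Pi_{t-1})V^\top\theta}^2$ is thus at most
$d_0\norm\theta^2/(d-d_0)$.

Treat the output as a query of round $T+1$, and fix $\zeta\in(0,\mu]$. For large
$d$, Markov's inequality and a union bound show that, with probability at least
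$1/2$, all $NT+1$ queries satisfy
\begin{equation}\label{eq:good}
\norm{(I-\Pi_{t-1})V^\top\theta}\le\zeta\norm\theta.
\end{equation}

\paragraph{The signals are aligned.}
Suppose that \eqref{eq:good} holds and $t\le T$. Let
$\tilde\theta=\theta-V(I-\Pi_{t-1})V^\top\theta$, so that
$V^\top\tilde\theta=x$ and $\norm{\tilde\theta}\ge\norm\theta/2$. Put
\[
\tilde u=\tilde\theta-VP(x)=V\nabla f(x)+(I-VV^\top)\theta.
\]
Then $\norm{\tilde u}\ge\norm{\nabla f(x)}\ge G/(5R)$ and
$\norm{\tilde u}\ge\norm{\tilde\theta}-R$. Use the first bound if
$\norm{\tilde\theta}\le2R$ and the second otherwise. In both cases
$\norm\theta\le20(R^2/G)\norm{\tilde u}$. By \eqref{eq:mu},
\[
(2\zeta+\mu)\norm\theta\le(\rho-\rho')\norm{\tilde u}.
\]
Both $P$ and $\theta\mapsto\theta-VP(V^\top\theta)$ are $1$-Lipschitz, and
$(I-\Pi_t)P(x)=-(I-\Pi_t)\nabla f(x)$. Lemma~\ref{lem:key} therefore gives
\[
\norm{g-\nabla\cD(\theta)}\le\zeta\norm\theta+\rho'\norm{\tilde u}
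\le\rho\bigl(\norm{\tilde u}-(\zeta+\mu)\norm\theta\bigr)
\le\rho\norm{\nabla\cD(\theta)}.
\]

\paragraph{The risk stays large.}
Suppose that \eqref{eq:good} holds and $t\le T+1$. Then
$|\widehat\cD-\cD(\theta)|\le R\zeta\norm\theta$. Since
$\norm x\le\norm\theta$, we also have
$\widehat\cD\ge f(x)+\frac\mu2\norm\theta^2$. By Lemma~\ref{lem:gap} and
\eqref{eq:values},
\[
\cD(\theta)-\cD^*\ge0.55G+\tfrac\mu2\norm\theta^2-R\zeta\norm\theta
\ge\tfrac G2+\tfrac\mu4\norm\theta^2,
\]
provided $R^2\zeta^2\le\mu G/20$. The right side is at least
$\sqrt{\mu G/2}\,\norm\theta$. So the estimate $\widehat\cD$ is within tolerance
if also $R\zeta\le\delta\sqrt{\mu G/2}$. Choose $\zeta$ to satisfy both
conditions.

\paragraph{Conclusion.}
Let the actual reply be the truncated one whenever that is valid, and the exact
gradient and value otherwise. This rule is valid for every $V$. It produces the
same run as the truncated replies whenever all queries of that run satisfy
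\eqref{eq:good}. Averaged over $V$ and the seed, the excess risk of the output
is thus at least $G/4$. Hence some fixed $V$ has
\begin{equation}\label{eq:final}
\E\,\cD(\widehat\theta)-\cD^*\ge G/4.
\end{equation}
Take the least $L\ge1$ with $n\ge4T$, so that $n\le4M^2T$. Since $1+\mu\le2$ and
$G/R^2$ is a constant multiple of $n^{-1-\omega}$, the theorem follows. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:strong}}
\label{app:main}

The lower bound in Theorem~\ref{thm:main} is Theorem~\ref{thm:lower}. For the
upper bound, apply Theorem~\ref{thm:upper} with
$\gamma/\pi<b<\arcsin(\gamma)/\pi$, which absorbs the logarithm. For $T<20$,
output $\theta_0$.

Under strong convexity, $\norm{\theta^*}^2\le2(\cD(\theta_0)-\cD^*)/\mu$. The
method \eqref{eq:method} does not use $R$, so it multiplies the excess risk by
at most $2C_\gamma QT^{-(1+\gamma/\pi)}$. This gives the upper bound in
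Corollary~\ref{cor:strong}.

For the lower bound, take $\mu=1/(Q-1)$ in Appendix~\ref{app:lower}, so that
$(1+\mu)/\mu=Q$. Let $L$ be the largest integer for which the condition on $\mu$
in \eqref{eq:mu} holds. It exists for large $Q$, and $n$ is then at least
$Q^{1/(1+\omega)}$ times a constant depending on $\gamma$. If $T\le n/4$, then
\eqref{eq:values} and \eqref{eq:final} show that the expected excess risk
remains above one tenth of its initial value. \qed

\subsection{Proof of Proposition~\ref{prop:quad}}\label{app:quad}

Use the notation of Appendix~\ref{app:upper}, with constants now also depending
on $h$. Let $0\preceq H\preceq I$ be the Hessian, so that
$u_t=H(\theta_t-\theta^*)$. Put $p=1+b$, $\rho=\sqrt{1-\gamma^2}$ and
$c_2=\sin(\pi p/2)=\cos(\pi b/2)>\rho$. The method is $\theta=-\Gamma g$, where
$\Gamma$ has symbol $h(m^{-p}-1)$.

For $|z|\le1$ we have $|\arg m^{-p}|<\pi p/2$. For $\lambda\in[0,1]$ this gives
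$|1+\lambda hm^{-p}|\ge c_2\max\{1,\lambda h|m|^{-p}\}$, and hence
\[
\Bigl|\frac{\lambda\Gamma}{1+\lambda\Gamma}\Bigr|\le\frac{1+h}{c_2-h},\qquad
\frac\lambda{|1+\lambda\Gamma|}\le C|m|^p\le Cn^{2-p}|m|^2.
\]
Here $h$ is chosen so that $\rho(1+h)<c_2-h$.

For $0\le t\le T$ put $\eta_t=g_t-u_t$ and $a_t=1$. For $t>T$ put $\eta_t=0$ and
require $(\Delta^2a)_t=0$. Since $(\Delta^2a)_t=n^{-2}$ for $2\le t\le T$ and
$q^{-T}\ge n^3$, we have $\norm{\Delta^2a}_q^2\le Cq^{-T}n^{-3}$. Define
\[
\tilde u=-(I+\Gamma H)^{-1}H(\Gamma\eta+a\theta^*).
\]
The symbols are analytic in the disk, so the operators are causal and $\tilde u$
agrees with $u$ up to time $T$. Thus $\norm\eta_q\le\rho\norm{\tilde u}_q$, and
the two symbol bounds give $\norm{\tilde u}_q\le CRq^{-T/2}n^{1/2-p}$.

For $T-n<t\le T$ we have $q^t\le4q^T$. By Cauchy--Schwarz, the average $\bar u$
of $u_t$ over these times has norm at most $CRn^{-p}$. For the same times,
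\[
\norm{\theta_t}\le C\Bigl(\sum_{k\ge1}q^kk^{2b}\Bigr)^{1/2}q^{t/2}
\norm{\tilde u}_q\le CR.
\]
The averaged iterate $\bar\theta$ has gradient $\bar u$. Hence
$\cD(\bar\theta)=\frac12\ip{\bar u}{\bar\theta-\theta^*}\le CR^2n^{-p}$. \qed

\end{document}
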